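# Ranking Pretraining Data Using Perplexity Correlations, Without Gaussian Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Perplexity correlations select pretraining data by sorting text domains according to the rank correlation between language model losses and benchmark error. Thrush, Potts and Hashimoto proved that this sorting recovers the order of the weights in a monotone single-index model, provided the losses are independent standard Gaussians and the noise is Gaussian. We show that the order is recovered for all weights, noise laws and nondecreasing links *if and only if* the losses satisfy a balance condition. Every exchangeable distribution satisfies it. For strictly increasing links, we bound the gap between two correlations from below, linearly in the gap between the weights. The bound does not involve the dimension and requires no densities or moments. For exchangeable log-concave losses it is tight up to absolute constants, under every noise law. For i.i.d. losses, a margin that is uniform over dimensions and unit weight vectors exists exactly when the variance is finite. Finally, we bound the finite-sample regret of the selected data mixture and give a matching minimax lower bound under Gaussian noise.

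## 1 Introduction

Choosing a pretraining corpus by trial and error costs one training run per trial. Thrush et al. (2024) avoid this cost by treating public language models as observations. For each text domain they compute a rank correlation between the models' losses and their benchmark errors, and they fill the token budget from the top of the resulting list. Their main theorem justifies the list. If benchmark error is an increasing function of a weighted sum of losses plus noise, then each correlation is an arcsine of the corresponding weight, so the two orders agree.

That theorem takes the losses to be independent standard Gaussians and the noise to be Gaussian. Yet the method uses ranks because real losses have outliers, and the same paper finds a few dominant principal components in its loss matrix. For which loss distributions is the list in the right order? When it is, are its entries far enough apart to be sorted from a sample?

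We answer both questions by moving loss from one domain to another while holding their sum, and all other losses, fixed. The benchmark error and the difference of the two loss ranks are both monotone under this move. This splits the gap between two correlations into a term with the correct sign and a remainder. The remainder vanishes under a condition we call *balance*, and we show that balance is also necessary (Theorem 1).

The size of the first term is harder to control. Without a density, a small change in the weighted sum need not change its rank at all. A covering argument shows that this cannot happen too often, which gives a margin for arbitrary losses and noise (Theorem 2).

We then show that the margin is sharp in three senses. It has the right order for every exchangeable log-concave distribution (Corollary 1). It gives a uniform bound for i.i.d. losses whenever any such bound exists (Theorem 4). It also yields a minimax optimal regret bound for the unmodified selection rule (Theorems 3 and 5).

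## 2 Related Work

Correlation estimators for single-index models are best understood for Gaussian covariates (Plan et al., 2017; Chen and Banerjee, 2017). The result we improve, Theorem 1 of Thrush et al. (2024), belongs to this line. It is a form of the classical formula for Spearman's correlation of a Gaussian pair (see Moran, 1948). For i.i.d. non-Gaussian covariates, Ai et al. (2014) and Goldstein and Wei (2019) bound the error of linear estimators up to an additive term that does not shrink with the sample size. Such bounds cannot order weights that are closer than this term. Other approaches change the estimator, either using a known covariate density (Yang et al., 2017) or optimizing over all weights jointly (Han, 1987).

Sorting by marginal correlation is also the basis of variable screening (Fan and Lv, 2008). Wang et al. (2015) characterize when linear screening rules separate zero from nonzero coefficients in a linear model. The closest quantitative result we know for ranks is that of Li et al. (2012). They bound one variable's Kendall correlation from below in terms of its Pearson correlation. They assume either a normal copula or a symmetric unimodal component in the conditional law of a differenced residual. Our margin compares any two weights and has no shape assumption. Our Lemma 3 uses squared mixture weights much as their Remark 1 does.

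For exchangeable covariates, the *weak* inequality in Theorem 1(a) is an instance of the classical swapping argument for arrangement increasing functions (Hollander et al., 1977; Boland et al., 1988), and we do not claim it as new. To our knowledge, the characterization, the margin, and the three sharpness results are new. The proofs use Stein's device of resampling to form an exchangeable pair, and the covering argument behind the Hardy–Littlewood maximal inequality. Other tools are credited where they appear.

## 3 Problem Setting

A language model has a loss vector $x\in\mathbb R^D$ over $D\ge2$ domains and a benchmark error $y$, where
$$
T=\langle\theta,x\rangle,\qquad S=T+\epsilon,\qquad y=f(S).
$$
The link $f$ is nondecreasing. The noise $\epsilon$ is independent of $x$ and otherwise arbitrary. We call the law of $x$ the *design*. Our only standing assumption on it is that each marginal CDF $F_j$ is continuous, so that $U_j=F_j(x_j)$ is uniform on $[0,1]$. Primes on random variables denote independent copies, and $c,C$ denote positive absolute constants.

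**The Gaussian guarantee.** The population perplexity correlation of domain $j$ is
$$
\gamma_j=\mathbb E\big[\operatorname{sign}(y-y')(U_j-U_j')\big].
$$
For $x\sim\mathcal N(0,I)$, $\epsilon\sim\mathcal N(0,\sigma^2)$, $\|\theta\|_2=1$ and strictly increasing $f$, Thrush et al. prove
$$
\gamma_j=\psi_\sigma(\theta_j),\qquad \psi_\sigma(t)=\frac2\pi\arcsin\frac{t}{2\sqrt{1+\sigma^2}}. \tag{1}
$$

**Order as the target.** Their selection rule uses only one consequence of (1), namely that $\gamma$ and $\theta$ have the same order. In our generality the magnitudes of the weights need not be identifiable.

**Proposition 1.** *Let $\theta$ and $\vartheta$ each have distinct positive entries, arranged in the same order. There are an exchangeable design and a strictly increasing $f$ with $f(\langle\theta,x\rangle)=\langle\vartheta,x\rangle$ almost surely.*

To see this, take $x=e_I+\xi\mathbf 1$, with $I$ uniform on $\{1,\dots,D\}$ and $\xi$ independent and uniform on $[0,h]$. For small $h$, each of the two indices ranges over $D$ disjoint intervals, listed in the same order. An increasing piecewise linear map carries one index to the other.

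## 4 Methods

We first recall the algorithm, which we leave unchanged, and then develop its guarantees.

### 4.1 Algorithm

**Estimating $\gamma$.** From $N$ independent observations $(x_a,y_a)$, compute
$$
\hat\gamma_j=\frac1{N^2(N-1)}\sum_{a\ne b}\operatorname{sign}(y_a-y_b)\big(\operatorname{rank}_j(x_{aj})-\operatorname{rank}_j(x_{bj})\big),
$$
where ranks are taken among the $N$ losses on domain $j$.

**Selecting data.** Let $\tau_j$ be the number of tokens in domain $j$ divided by the token budget, and suppose $B=\sum_j\tau_j\ge1$. The algorithm returns a maximizer $\hat w$ of $\langle\hat\gamma,w\rangle$ subject to $\sum_jw_j=1$ and $0\le w_j\le\tau_j$. Let $w^*$ solve the same program with the true weights $\theta$. We measure the quality of the selection by
$$
\operatorname{Reg}=\langle\theta,w^*-\hat w\rangle .
$$

### 4.2 Theory

#### 4.2.1 Characterizing correct rankings

Fix $j\ne k$. Let $W=U_j-U_k$, and let $\mathcal G$ be the $\sigma$-field generated by $x_j+x_k$ and $(x_l)_{l\ne j,k}$. The *imbalance* of the pair is
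$$
\beta_{jk}=\mathbb E\,\big|\mathbb E[W\mid\mathcal G]\big| .
$$
A design is *balanced* if every $\beta_{jk}$ is zero.

**Theorem 1.** *Fix a design and a pair $j\ne k$.*

*(a) Suppose $\beta_{jk}=0$. For all weights, noise laws and nondecreasing links, $\theta_j\ge\theta_k$ implies $\gamma_j\ge\gamma_k$. If the link is strictly increasing and $\mathbb P(U_j\ne U_k)>0$, then*
$$
\operatorname{sign}(\gamma_j-\gamma_k)=\operatorname{sign}(\theta_j-\theta_k).
$$

*(b) Suppose $\beta_{jk}>0$. With standard Gaussian noise, there are weights and a threshold link for which $(\gamma_j-\gamma_k)(\theta_j-\theta_k)<0$. If also $x\overset d=-x$ and $\mathbb Ee^{a\|x\|}<\infty$ for some $a>0$, such a reversal occurs with the identity link and noise that is a mixture of two Gaussians.*

The proof is in Appendix A. Three examples show the scope of the condition.

- **Exchangeable designs are balanced.** Swapping $x_j$ and $x_k$ fixes the generators of $\mathcal G$ and negates $W$. This covers losses that are i.i.d. given any latent description of the model, however heavy their tails or strong their correlation. Adding a different constant to each domain's loss preserves balance.

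- **Balance is weaker than exchangeability up to shifts.** Take independent losses with $F_j(t)=\exp(-2^{-h_j(t)})$, where each $h_j$ is any continuous increasing function with $h_j(t+1)=h_j(t)+1$. Then $F_j(t)^2=F_j(t-1)$. So for bounded $\varphi$, both $\mathbb E[2U_j\varphi(x_j+x_k)]$ and $\mathbb E[2U_k\varphi(x_j+x_k)]$ equal $\mathbb E\varphi(x_j+x_k+1)$.

- **A few atypical models cause little imbalance.** Replace a fraction $\delta$ of a balanced design by any other design. The function defining $W$ changes by at most $2\delta$, and the new component contributes at most $\delta$. Hence $\beta_{jk}\le3\delta$.

#### 4.2.2 Deriving the margin

Our margin has one factor for the noise and one for the design. The noise enters through
$$
q(L)=\mathbb E\Big(1-\frac{|\epsilon-\epsilon'|}{L}\Big)_+ .
$$
For every noise law, $q$ is positive and nondecreasing on $(0,\infty)$.

For the design, let $\tilde x$ be a conditionally independent copy of $x$ given $\mathcal G$, and let $\tilde W$ be the corresponding value of $W$. Put
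$$
Z=(x_j-\tilde x_j)(W-\tilde W),\qquad
\kappa_{jk}(\alpha)=\int_0^\infty\big(\mathbb P(Z>z)-2\alpha\big)_+^2\,dz .
$$
Since $x_k-\tilde x_k=-(x_j-\tilde x_j)$, we have $Z\ge0$. The quantity $\kappa_{jk}$ measures how freely loss can move between the two domains. For example, $\kappa_{jk}(0)=\mathbb E\min(Z,Z')$.

**Theorem 2.** *Take any design, any noise law and any strictly increasing link. Suppose that $T$ lies in some interval of length $L>0$ with probability at least $1-\alpha$. If $\theta_j>\theta_k$, then*
$$
\gamma_j-\gamma_k\ \ge\ \frac{\kappa_{jk}(\alpha)\,q(L)}{8L}\,(\theta_j-\theta_k)-2\beta_{jk}. \tag{2}
$$
*If $\theta_j=\theta_k$, then $|\gamma_j-\gamma_k|\le2\beta_{jk}$. For exchangeable designs, (2) also holds with $Z=(x_j-x_k)W$ in the definition of $\kappa_{jk}$.*

The proof is in Appendix A. For balanced designs there is no error floor. The bound stays linear for arbitrarily close weights, even when the losses are singular and the noise is discrete.

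#### 4.2.3 Selecting data from finitely many models

Theorem 2 supplies numbers $\lambda$ and $\beta$ such that
$$
\gamma_j-\gamma_k\ge\lambda(\theta_j-\theta_k)-2\beta\qquad\text{whenever }\theta_j\ge\theta_k. \tag{3}
$$
Strong correlation between domains makes $\lambda$ small, but it also cancels much of the sampling error in $\hat\gamma_j-\hat\gamma_k$. We track this through $\omega=\max_{j,k}\big(\mathbb E(U_j-U_k)^2\big)^{1/2}$.

**Theorem 3.** *Suppose that (3) holds with $\lambda>0$ and $\beta\ge0$, and that $N\ge4$. Define*
$$
\mathcal E(t)=\frac1\lambda\Big[2\beta+C\Big(\omega\sqrt{\frac tN}+\frac tN\Big)\Big].
$$

*(a) For $\delta\in(0,1)$, with probability at least $1-\delta$, every pair with $\theta_j-\theta_k>\mathcal E(\log(D^2/\delta))$ has $\hat\gamma_j>\hat\gamma_k$.*

*(b) $\mathbb E\operatorname{Reg}\le\mathcal E(1+\log B)$.*

The proof is in Appendix D. The logarithm in (b) is of $B$, the ratio of available tokens to the budget, so it does not grow with the number of domains.

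## 5 Results

We now evaluate these bounds for specific designs and show that they are sharp. Throughout this section the link is strictly increasing.

### 5.1 Independent and Log-Concave Losses

For a continuous CDF $F$, write $\operatorname{IQR}=F^{-1}(3/4)-F^{-1}(1/4)$, which is positive.

**Corollary 1.** *Let $\theta_j>\theta_k$ and $s^2=\operatorname{Var}T<\infty$. The following hold for every noise law.*

*(a) If the losses are i.i.d., then*
$$
\frac{\gamma_j-\gamma_k}{\theta_j-\theta_k}\ge c\operatorname{IQR}\,\frac{q(s)}s .
$$

*(b) If the design is exchangeable and log-concave, with unit variances and correlation $\rho<1$, then*
$$
c\,(1-\rho)\frac{q(s)}s\ \le\ \frac{\gamma_j-\gamma_k}{\theta_j-\theta_k}\ \le\ 36\,(1-\rho)\frac{q(s)}s .
$$

*Both lower bounds remain valid when $s^2$ is any upper bound on $\operatorname{Var}T$.*

Part (b) determines every gap up to absolute constants, simultaneously in the dimension, weights, correlation and noise law. The moment assumption in part (a) cannot be relaxed if the margin is to be uniform.

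**Theorem 4.** *Fix a noise law and a continuous CDF $F$, and let the losses be i.i.d. from $F$. Then*
$$
\inf\Big\{\frac{\gamma_j-\gamma_k}{\theta_j-\theta_k}\ :\ D\ge2,\ \|\theta\|_2=1,\ \theta_j>\theta_k\Big\}>0
$$
*if and only if $F$ has finite variance.*

The proofs are in Appendices A and B. For i.i.d. losses, heavy tails never reverse the population ranking, but infinite variance makes its margin collapse in high dimension.

### 5.2 Gaussian Losses with Arbitrary Noise

For Gaussian designs, two classical tools give an exact extension of (1).

**Proposition 2.** *Let $x$ be Gaussian with nonsingular covariance and $\operatorname{Var}T=1$. For every noise law, $\gamma_j=\psi(\operatorname{corr}(x_j,T))$, where*
$$
\psi(r)=\frac2\pi\int_0^r\frac{1}{\sqrt{4-t^2}}\ \mathbb E\exp\Big(-\frac{(\epsilon-\epsilon')^2}{4-t^2}\Big)\,dt .
$$
*If $\operatorname{Var}\epsilon=\sigma^2$, then $\psi'\ge\frac{6\sqrt\pi}{5\sqrt5}\,\psi_\sigma'$ on $[-1,1]$, and no larger constant works for all $\sigma$. The design is balanced if and only if it has equal variances and equal pairwise correlations.*

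The proof is in Appendix C. Identity covariance and Gaussian noise give (1). The constant is $0.951\ldots$, so changing the shape of the noise at fixed variance shrinks no gap by more than 5%.

### 5.3 Optimality of the Selection Rule

**Theorem 5.** *Let the design be exchangeable with unit variances and correlation $\rho<1$, and let $\epsilon\sim\mathcal N(0,\sigma^2)$ with $\sigma\ge1$. Let $\tau_j=1/m$ and $D=Bm$, for integers $m\ge1$ and $B\ge2$. Put $\Theta=\{\theta:\operatorname{Var}T\le1\}$ and*
$$
\Delta_N=\frac1{\sqrt{1-\rho}}\min\Big\{\sigma\sqrt{\frac{\log B}N},\ \frac1{\sqrt m}\Big\}.
$$

*(a) Every selection rule has $\sup_\Theta\mathbb E\operatorname{Reg}\ge\Delta_N/12$, even if it knows the design, the noise law and the link.*

*(b) Let $N\ge\max\{4,\log B/(1-\rho)\}$. The rule of Section 4.1 has $\sup_\Theta\mathbb E\operatorname{Reg}\le C\Delta_N$ if the design is log-concave, and $\sup_\Theta\mathbb E\operatorname{Reg}\le C\Delta_N/\operatorname{IQR}$ if the losses are i.i.d.*

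The proof is in Appendix D. The lower bound holds for each design separately. Every feasible mixture has regret $O(1/\sqrt{(1-\rho)m})$, so the theorem also says that order $\sigma^2m\log B$ models are needed before any method improves on that rate in the worst case.

## 6 Conclusion

Do perplexity correlations need Gaussian losses? They do not. The ranking is correct for all weights, noise laws and nondecreasing links exactly when the design is balanced, and it comes with a linear margin that requires no smoothness.

Balance is a real restriction, as Proposition 2 shows, and we have not measured how nearly public models satisfy it. We treat those models as independent draws, and we have not optimized the constants outside Proposition 2. If only strictly increasing links are allowed, we have proved balance necessary only for symmetric designs with an exponential moment.

## References

- A. Ai, A. Lapanowski, Y. Plan and R. Vershynin. One-bit compressed sensing with non-Gaussian measurements. *Linear Algebra Appl.*, 2014.
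- S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.*, 2019.
- P. Boland, F. Proschan and Y. L. Tong. Moment and geometric probability inequalities arising from arrangement increasing functions. *Ann. Probab.*, 1988.
- S. Chen and A. Banerjee. Robust structured estimation with single-index models. *ICML*, 2017.
- P. Diaconis and R. Graham. Spearman's footrule as a measure of disarray. *J. R. Stat. Soc. B*, 1977.
- C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 1968.
- J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B*, 2008.
- S. Gerchinovitz, P. Ménard and G. Stoltz. Fano's inequality for random variables. *Statist. Sci.*, 2020.
- L. Goldstein and X. Wei. Non-Gaussian observations in nonlinear compressed sensing via Stein discrepancies. *Inf. Inference*, 2019.
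- A. Han. Non-parametric analysis of a generalized regression model. *J. Econometrics*, 1987.
- J. Hodges and E. Lehmann. The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.*, 1956.
- M. Hollander, F. Proschan and J. Sethuraman. Functions decreasing in transposition and their applications in ranking problems. *Ann. Statist.*, 1977.
- G. Li, H. Peng, J. Zhang and L. Zhu. Robust rank correlation based screening. *Ann. Statist.*, 2012.
- A. Maurer. A Bernstein-type inequality for functions of bounded interaction. arXiv:1701.06191, 2017.
- P. Moran. Rank correlation and product-moment correlation. *Biometrika*, 1948.
- R. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 1954.
- Y. Plan, R. Vershynin and E. Yudovina. High-dimensional estimation with geometric constraints. *Inf. Inference*, 2017.
- T. Thrush, C. Potts and T. Hashimoto. Improving pretraining data using perplexity correlations. arXiv:2409.05816, 2024.
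- X. Wang, C. Leng and D. Dunson. On the consistency theory of high dimensional variable screening. arXiv:1502.06895, 2015.
- Z. Yang, K. Balasubramanian and H. Liu. On Stein's identity and near-optimal estimation in high-dimensional index models. arXiv:1709.08795, 2017.

## A Ranking and Margin Solution

Let $g(t)=\mathbb E\operatorname{sign}(f(t)-y')$. This function is nondecreasing, with $|g|\le1$ and $\mathbb Eg(S)=0$. Exchanging the two copies in the definition of $\gamma_j$ gives
$$
\gamma_j=2\,\mathbb E[g(S)U_j]. \tag{4}
$$
If $f$ is strictly increasing, then $g(t)=\mathbb E\operatorname{sign}(t-S')$.

Fix $j\ne k$ and write $\Delta=\theta_j-\theta_k$. We use two couplings $(x,\tilde x)$, each taken independent of $\epsilon$.

- The *resampling coupling* is the one in Section 4.2.2, with $Z=(x_j-\tilde x_j)(W-\tilde W)$.
- The *swap coupling* applies to exchangeable designs. Here $\tilde x$ is $x$ with entries $j$ and $k$ swapped, and $Z=(x_j-x_k)W$.

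In both cases $(x,\tilde x)\overset d=(\tilde x,x)$ and $Z\ge0$. Put $\tilde T=\langle\theta,\tilde x\rangle$ and $\tilde S=\tilde T+\epsilon$, so that $S-\tilde S=\Delta(x_j-\tilde x_j)$. Define
$$
R=\frac{g(S)-g(\tilde S)}{S-\tilde S}\ \ge0, \tag{5}
$$
with $R=0$ when $S=\tilde S$.

### A.1 Lemma 1

**Statement.** *For the resampling coupling,*
$$
\gamma_j-\gamma_k=\Delta\,\mathbb E[ZR]+2\,\mathbb E\big[g(S)\,\mathbb E[W\mid\mathcal G]\big],
$$
*and the last term is at most $2\beta_{jk}$ in absolute value. For the swap coupling, $\gamma_j-\gamma_k=\Delta\,\mathbb E[ZR]$.*

*Proof:* For resampling, $\Delta ZR=(g(S)-g(\tilde S))(W-\tilde W)$. By symmetry of the pair, its expectation is $2\mathbb E[g(S)W]-2\mathbb E[g(S)\tilde W]$. Now use (4) and $\mathbb E[\tilde W\mid x,\epsilon]=\mathbb E[W\mid\mathcal G]$. The bound on the last term follows from $|g|\le1$.

For the swap, $\Delta ZR=(g(S)-g(\tilde S))W$ and $\tilde W=-W$. The expectation is therefore $2\mathbb E[g(S)W]$. ∎

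### A.2 Lemma 2

**Statement.** *Let $S,\tilde S$ be any real random variables, let $g(t)=\mathbb E\operatorname{sign}(t-S')$, and define $R$ by (5). Let $A$ be an event on which $S\ne\tilde S$ and both lie in a fixed closed interval $J$ of length $L>0$. Then*
$$
\mathbb E[R\,\mathbf 1_A]\ge\frac{\mathbb P(A)^2}{4L}.
$$

*Proof:* Let $\nu$ be the law of $S$. For $a<b$,
$$
g(b)-g(a)=\nu([a,b))+\nu((a,b])\ge\nu([a,b]). \tag{6}
$$
Fix $r>0$. Let $\Omega$ be the union of all relatively open intervals $I\subseteq J$ with $\nu(I)<r|I|$.

Any compact subset of $\Omega$ is covered by finitely many such intervals. Among three intervals with a common point, one lies in the union of the other two. A minimal subcover therefore covers each point at most twice, and its total length is at most $2L$. By inner regularity, $\nu(\Omega)\le2rL$.

On $A\cap\{R<r\}$, (6) shows that the closed interval between $S$ and $\tilde S$ has mass less than $r|S-\tilde S|$. By continuity from above, so does a slightly larger relatively open interval. Hence $S\in\Omega$, and $\mathbb P(A\cap\{R<r\})\le2rL$. Integrating over $r$,
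$$
\mathbb E[R\,\mathbf 1_A]\ge\int_0^\infty\big(\mathbb P(A)-2rL\big)_+\,dr=\frac{\mathbb P(A)^2}{4L}.\qquad∎
$$

### A.3 Lemma 3

**Statement.** *Let $f$ be strictly increasing. Let $A$ be an event determined by $(x,\tilde x)$, on which $T\ne\tilde T$ and both lie in a fixed interval of length $L>0$. Then*
$$
\mathbb E[R\,\mathbf 1_A]\ge\frac{q(L)\,\mathbb P(A)^2}{8L}.
$$

*Proof:* For $u\in[0,1]$, divide the line into cells $J_n=[(n+u)L,(n+u+1)L)$, and put $\pi_n=\mathbb P(\epsilon\in J_n)$. Two points at distance $d$ share a cell for a fraction $(1-d/L)_+$ of the shifts $u$. Thus
$$
\int_0^1\sum_n\pi_n^2\,du=q(L). \tag{7}
$$
For $\pi_n>0$, let $g_n(t)=\mathbb E[\operatorname{sign}(t-S')\mid\epsilon'\in J_n]$, and define $R_n$ by (5) with $g_n$ in place of $g$. Since $g=\sum_n\pi_ng_n$ and each $g_n$ is nondecreasing, $R\ge\pi_nR_n$.

Condition on $\epsilon\in J_n$. This leaves $\mathbb P(A)$ unchanged, and on $A$ both $S$ and $\tilde S$ lie in a fixed closed interval of length $2L$. Applying Lemma 2 under each conditional law gives
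$$
\mathbb E[R\,\mathbf 1_A]\ge\sum_n\pi_n^2\,\mathbb E[R_n\mathbf 1_A\mid\epsilon\in J_n]\ge\frac{\mathbb P(A)^2}{8L}\sum_n\pi_n^2 .
$$
Average over $u$ and use (7). ∎

### A.4 Full Proof

**Theorem 2.** The case $\Delta=0$ is contained in Lemma 1. Let $\Delta>0$, and let $J$ be the interval in the hypothesis. For $z\ge0$ put
$$
A_z=\{Z>z,\ T\in J,\ \tilde T\in J\}.
$$
On this event $x_j\ne\tilde x_j$, so $T\ne\tilde T$. Since $\tilde T\overset d=T$, we have $\mathbb P(A_z)\ge(\mathbb P(Z>z)-2\alpha)_+$. By Lemma 3,
$$
\mathbb E[ZR]\ge\int_0^\infty\mathbb E[R\,\mathbf 1_{A_z}]\,dz\ge\frac{q(L)\,\kappa_{jk}(\alpha)}{8L}.
$$
Lemma 1 now gives (2) for either coupling. ∎

**Theorem 1(a).** When $\beta_{jk}=0$, Lemma 1 reads $\gamma_j-\gamma_k=\Delta\,\mathbb E[ZR]$. This proves the weak inequality, and equality when $\Delta=0$.

For strictness, note that $Z=0$ implies $W=\tilde W$. If $Z=0$ almost surely, then $W=\mathbb E[\tilde W\mid x]=\mathbb E[W\mid\mathcal G]=0$ almost surely, contrary to assumption. So $\kappa_{jk}(\alpha)>0$ for some $\alpha>0$. For $\Delta>0$, apply Theorem 2 with $L$ large enough. For $\Delta<0$, exchange $j$ and $k$. ∎

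**Theorem 1(b).** On the subspace $\mathcal V=\{\theta:\theta_j=\theta_k\}$, define $\chi(\theta)=\mathbb E[We^{i\langle\theta,x\rangle}]$. This is the Fourier transform of the signed measure
$$
A\mapsto\mathbb E\big[W\,\mathbf 1\{(x_j+x_k,(x_l)_{l\ne j,k})\in A\}\big],
$$
whose total variation is $\beta_{jk}>0$. So $\chi(\theta)\ne0$ for some $\theta\in\mathcal V$.

With standard Gaussian noise, $\mathbb E[We^{iS}]=e^{-1/2}\chi(\theta)\ne0$. Hence $\mathbb E[W\mathbf 1\{S>t\}]\ne0$ for some $t$. For $f=\mathbf 1_{(t,\infty)}$ we have $\operatorname{sign}(y-y')=y-y'$. Since $\mathbb EW=0$,
$$
\gamma_j-\gamma_k=2\,\mathbb E[W\mathbf 1\{S>t\}]\ne0 .
$$
The Gaussian noise makes this expression continuous in $\theta$. Moving $\theta_j$ slightly in the direction opposite to its sign produces a reversal.

Now suppose that $x$ is symmetric and has an exponential moment. Its characteristic function is real analytic and equals one at the origin, so it is nonzero on a dense subset of $\mathcal V$. As $\chi$ is continuous, we can choose $\theta\in\mathcal V$ with $\chi(\theta)\ne0$ and $\mathbb Ee^{iT}\ne0$. Let $\zeta$ be an independent standard Gaussian, and put
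$$
Y=T-T'+\zeta-\zeta',\qquad \Psi(a)=\mathbb E[W\operatorname{sign}(Y+a)]=2\,\mathbb E[W\mathbf 1\{Y>-a\}].
$$
Since $\mathbb E[We^{iY}]\ne0$, the function $\Psi$ is not identically zero. Since $(W,Y)\overset d=(-W,-Y)$, it is even.

Take the identity link and $\epsilon=\zeta\pm a/2$, with an independent fair sign. By (4), $\gamma_j-\gamma_k=\Psi(0)+\Psi(a)$. This is nonzero at $a=0$ if $\Psi(0)\ne0$, and at some other $a$ otherwise. Perturb $\theta_j$ as before. ∎

### A.5 Corollary 1

We use the swap coupling. By Chebyshev's inequality, Theorem 2 applies with $L=12s$ and $\alpha=1/36$ whenever $s^2\ge\operatorname{Var}T$. If $\mathbb P(Z\ge z_0)\ge1/8$, then $\kappa_{jk}(1/36)\ge(1/8-1/18)^2z_0$. As $q(12s)\ge q(s)$, this gives
$$
\gamma_j-\gamma_k\ge c\,z_0\,\frac{q(s)}s\,\Delta. \tag{8}
$$

**Part (a).** With probability $1/8$, one of $U_j,U_k$ is below $1/4$ and the other is above $3/4$. Then $Z\ge\operatorname{IQR}/2$, and (8) applies.

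**Part (b), lower bound.** We use three standard facts (see Bobkov and Ledoux, 2019, Appendix B).

- Linear images of log-concave laws are log-concave.
- A log-concave density $p$ on $\mathbb R$ with standard deviation $v$ satisfies $1/(\sqrt{12}\,v)\le\sup p\le1/v$.
- If $F$ is its CDF, then $p\circ F^{-1}$ is concave on $(0,1)$.

The marginal density of each loss is therefore at most $1$. Between its $1/8$ and $7/8$ quantiles it is at least $1/(8\sqrt{12})>1/28$.

Let $v^2=\operatorname{Var}(x_j-x_k)=2(1-\rho)\le4$. The density bound gives $\mathbb P(|x_j-x_k|<v/8)\le1/4$. So with probability at least $1/4$, both $|x_j-x_k|\ge v/8$ and $U_j\in[1/4,3/4]$. On this event $|W|\ge v/224$ if $U_k\in[1/8,7/8]$, and $|W|\ge1/8\ge v/224$ otherwise. Hence (8) applies with $z_0=v^2/1792$.

**Part (b), upper bound.** Here $s>0$, because $\operatorname{Var}T\ge(1-\rho)\|\theta-\bar\theta\mathbf 1\|_2^2$, where $\bar\theta$ is the mean weight. The density $p_T$ of $T$ is unimodal and at most $1/s$.

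Divide the line into cells of length $s$, with a mode as an endpoint. On every cell except the two next to this mode, the supremum of $p_T$ is at most its average over the adjacent cell nearer the mode. The cellwise suprema therefore sum to at most $3/s$.

Next, take the cells $J_n$ of Lemma 3 with $L=s$. If $\epsilon'\in J_n$ and $\epsilon-\epsilon'\in[a,a+s)$, then $\epsilon$ lies in one of three cells whose offsets from $n$ depend only on $a$. By Cauchy–Schwarz, $\mathbb P(\epsilon-\epsilon'\in[a,a+s))\le3\sum_n\pi_n^2$. By (7), this probability is at most $3q(s)$.

Together these bounds give $\mathbb E\,p_T(t+\epsilon-\epsilon')\le9q(s)/s$ for every $t$. When $T\ne\tilde T$, the conditional mean $\mathbb E[R\mid x]$ is twice the average of this expression over $t$ between $T$ and $\tilde T$. Thus $\mathbb E[R\mid x]\le18q(s)/s$. Finally $|W|\le|x_j-x_k|$, so $\mathbb EZ\le2(1-\rho)$. Lemma 1 completes the proof. ∎

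## B Variance Threshold Solution

We prove Theorem 4. If $F$ has finite variance $s^2$, then $\operatorname{Var}T=s^2$ for every unit $\theta$, and Corollary 1(a) applies.

Suppose the variance is infinite. Take $D=n+1$ and $\theta=(1,\dots,1,0)/\sqrt n$. Then $\gamma_D=0$, and (4) gives
$$
\frac{\gamma_1-\gamma_D}{\theta_1-\theta_D}=2\,\mathbb E[g(S)M],\qquad M=\frac1{\sqrt n}\sum_{l\le n}\Big(U_l-\frac12\Big).
$$
We show that this tends to zero.

The inequality of Esseen (1968) states that, for i.i.d. summands and $\ell>0$,
$$
\sup_t\mathbb P\Big(\sum_{l\le n}x_l\in[t,t+\ell]\Big)\le\frac{C\ell}{\sqrt{n\,\mathbb E\min\{(x_1-x_1')^2,\ell^2\}}}.
$$
Take $\ell=b\sqrt n$. We have $\mathbb E(x_1-x_1')^2=\infty$, and adding independent noise cannot increase such a supremum. So for each fixed $b>0$,
$$
Q_n(b):=\sup_t\mathbb P(S\in[t,t+b])\longrightarrow0 .
$$

Fix $K>0$ with $p_K=\mathbb P(|x_1|>K)<1$. Let $\mathcal H$ be generated by $\epsilon$ and the variables $x_l\mathbf 1\{|x_l|>K\}$. Form $\bar S$ from $S$ by replacing each $x_l$ with $|x_l|\le K$ by the constant $\mathbb E[x_1\mid |x_1|\le K]$. Then $\bar S$ is $\mathcal H$-measurable. The replacements introduce independent centered errors, so $\mathbb E(S-\bar S)^2\le K^2$.

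When $|S-\bar S|\le b$ we have $|g(S)-g(\bar S)|\le2Q_n(b)$. Chebyshev's inequality therefore gives
$$
\|g(S)-g(\bar S)\|_{L^2}\le2Q_n(b)+2K/b .
$$
Also, $\mathbb E[M\mid\mathcal H]$ is a normalized sum of i.i.d. centered variables. Each is at most $1/2$ in absolute value when $|x_l|>K$, and at most $p_K/(2(1-p_K))$ otherwise. Its $L^2$ norm $\delta_K$ is thus independent of $n$, and $\delta_K\to0$ as $K\to\infty$. Since $\|M\|_{L^2}\le1$,
$$
|\mathbb E[g(S)M]|\le\big|\mathbb E\big[g(\bar S)\,\mathbb E[M\mid\mathcal H]\big]\big|+\|g(S)-g(\bar S)\|_{L^2}\le\delta_K+2Q_n(b)+\frac{2K}b .
$$
Let $n\to\infty$, then $b\to\infty$, then $K\to\infty$. ∎

## C Gaussian Design Solution

We prove Proposition 2.

**The formula.** Put $\eta=\epsilon-\epsilon'$. By (4),
$$
\gamma_j=\mathbb E\big[\operatorname{sign}(T-T'+\eta)\operatorname{sign}(x_j-x_j'')\big].
$$
The centered Gaussians $T-T'$ and $x_j-x_j''$ have correlation $\operatorname{corr}(x_j,T)/2$. For a standard Gaussian pair $(X_1,X_2)$ with correlation $\varrho$, the identity of Plackett (1954) gives
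$$
\frac{d}{d\varrho}\mathbb E[\operatorname{sign}(X_1+a)\operatorname{sign}X_2]=\frac2{\pi\sqrt{1-\varrho^2}}\exp\Big(-\frac{a^2}{2(1-\varrho^2)}\Big).
$$
The expectation vanishes at $\varrho=0$. Set $a=\eta/\sqrt2$ and $\varrho=t/2$, integrate, and average over $\eta$ to obtain $\psi$. For Gaussian noise, $\psi'(t)=\frac2\pi(4+4\sigma^2-t^2)^{-1/2}$, so $\psi=\psi_\sigma$.

**The constant.** Let $p_t$ be the density of $\epsilon$ plus an independent $\mathcal N(0,1-t^2/4)$ variable. Then $\int p_t^2$ is the density at zero of the difference of two independent copies, so $\psi'(t)=\frac2{\sqrt\pi}\int p_t^2$.

Hodges and Lehmann (1956) show that a density $p$ with standard deviation $v$ has $\int p^2\ge3/(5\sqrt5\,v)$, with equality for the parabolic density. The Gaussian value is $1/(2\sqrt\pi\,v)$, and dividing gives the stated inequality.

For parabolic noise, $\int p_t^2\le3/(5\sqrt5\,\sigma)$, because convolution with a probability law does not increase the $L^2$ norm. The ratio $\psi'/\psi_\sigma'$ is then at most $\frac{6\sqrt\pi}{5\sqrt5}\sqrt{1+\sigma^{-2}}$. Letting $\sigma\to\infty$ proves sharpness.

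**Balance.** A Gaussian design with equal variances and correlations is exchangeable up to a shift, so it is balanced.

Conversely, let a balanced Gaussian design have covariance $\Sigma$, standard deviations $s_l$ and correlations $\rho_{lj}$. Since $\psi$ is strictly increasing, Theorem 1(a) shows that $\operatorname{corr}(x_j,T)=\operatorname{corr}(x_k,T)$ whenever $\theta\ne0$ and $\theta_j=\theta_k$. So $\Sigma(e_j/s_j-e_k/s_k)$ is a multiple of $e_j-e_k$. Its $l$-th entry is $s_l(\rho_{lj}-\rho_{lk})$. This gives $\rho_{lj}=\rho_{lk}$ for $l\ne j,k$, and $s_j=s_k$ because $\rho_{jk}<1$. These identities hold for every pair $j,k$. ∎

## D Data Selection Solution

Write $\xi=\hat\gamma-\gamma$.

### D.1 Lemma 4

**Statement.** *For every design, every pair $j,k$, every $N\ge4$ and every $t\ge1$, with probability at least $1-2e^{-t}$,*
$$
|\xi_j-\xi_k|\le C\Big(\omega\sqrt{\frac tN}+\frac tN\Big).
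$$

*Proof:* Almost surely there are no tied losses within a domain, and
$$
\operatorname{rank}_j(x_{aj})=\frac{N+1}2+\frac12\sum_{d\ne a}\operatorname{sign}(U_{aj}-U_{dj}).
$$
By antisymmetry,
$$
\hat\gamma_j=\frac1{N^2(N-1)}\sum_a\sum_{b\ne a}\sum_{d\ne a}\operatorname{sign}(y_a-y_b)\operatorname{sign}(U_{aj}-U_{dj}).
$$
Let $H_j$ be the average of the summand over distinct triples. Then $\mathbb EH_j=\gamma_j$ by (4), and $|\hat\gamma_j-H_j|\le3/N$. The difference $H_j-H_k$ is a U-statistic with kernel
$$
\phi=\operatorname{sign}(y_1-y_2)\big[\operatorname{sign}(U_{1j}-U_{3j})-\operatorname{sign}(U_{1k}-U_{3k})\big],\qquad|\phi|\le2 .
$$
We bound the conditional expectation of $\phi$ given each of its three observations. Write $W_a=U_{aj}-U_{ak}$. Averaging the bracket over observation 3 gives $2W_1$. So the conditional expectations given observation 1 and given observation 2 each have $L^2$ norm at most $2\omega$.

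For observation 3 we compare discordance with rank displacement, in the manner of Diaconis and Graham (1977). Let $I$ be the closed interval between $U_j$ and $U_k$, and put $b(u)=\mathbb P(u\in I)$. Adding and subtracting $\operatorname{sign}(U_{1k}-U_{3j})$ bounds the conditional expectation in absolute value by $2b(U_{3j})+2|W_3|$.

If $I$ meets an independent copy $I'$, then one of them contains an endpoint of the other. Since $U_j'$ and $U_k'$ are uniform,
$$
\int_0^1b(u)^2du=\mathbb E|I\cap I'|\le2\,\mathbb E\big[|I|\,\mathbf 1\{U_j'\in I\text{ or }U_k'\in I\}\big]\le4\,\mathbb E|I|^2\le4\omega^2 .
$$
The third conditional expectation thus has norm at most $6\omega$. After symmetrizing $\phi$, its conditional expectation given one observation has norm at most $10\omega/3$.

We now use Theorem 6 of Maurer (2017). Let $H$ be a U-statistic on $N\ge4$ i.i.d. observations, with a symmetric kernel of order three taking values in $[-1,1]$. Let $v^2$ be the variance of the kernel's conditional expectation given one observation. Then for $u>0$,
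$$
\mathbb P(|H-\mathbb EH|>u)\le2\exp\Big(-\frac{Nu^2}{18v^2+36/(N-3)+48u}\Big).
$$
Apply this to $(H_j-H_k)/2$, and absorb the error $6/N$ into $Ct/N$. ∎

### D.2 Full Proof of Theorem 3

Part (a) follows from (3), Lemma 4 and a union bound over fewer than $D^2/2$ pairs.

For (b), match the positive and negative parts of $w^*-\hat w$ to write
$$
w^*-\hat w=\sum_{j,k}\pi_{jk}(e_j-e_k),\qquad \pi_{jk}\ge0,\qquad\sum_{j,k}\pi_{jk}\le1,
$$
where $\pi_{jk}>0$ only if $w_j^*>\hat w_j$ and $w_k^*<\hat w_k$. For such a pair $w_j^*>0$ and $w_k^*<\tau_k$, so optimality of $w^*$ forces $\theta_j\ge\theta_k$. By (3) and then optimality of $\hat w$,
$$
\lambda\operatorname{Reg}-2\beta\le\langle\gamma,w^*-\hat w\rangle\le\langle\xi,\hat w-w^*\rangle=\sum_{j,k}w_j^*\hat w_k(\xi_k-\xi_j).
$$
For $p\ge1$, Jensen's inequality and $\hat w_k\le\tau_k$ bound the last sum by
$$
\Big(\sum_{j,k}w_j^*\tau_k|\xi_k-\xi_j|^p\Big)^{1/p}.
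$$
Its expectation is at most $B^{1/p}\max_{j,k}\|\xi_k-\xi_j\|_{L^p}$. Integrating the tail in Lemma 4 gives $\|\xi_k-\xi_j\|_{L^p}\le C(\omega\sqrt{p/N}+p/N)$. Take $p=1+\log B$, so that $B^{1/p}\le e$. ∎

### D.3 Full Proof of Theorem 5

The covariance matrix is $(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$. Hence $\operatorname{Var}T\ge(1-\rho)\|\theta-\bar\theta\mathbf 1\|_2^2$, with equality when the mean weight $\bar\theta$ is zero.

**Upper bound.** Any two feasible mixtures are at squared distance at most $2/m$, and their difference is orthogonal to $\mathbf 1$. By Cauchy–Schwarz, $\operatorname{Reg}\le\sqrt{2/((1-\rho)m)}$ on $\Theta$.

Let $a=1$ in the log-concave case and $a=\operatorname{IQR}\le4$ in the i.i.d. case. Since $q(1)\ge c/\sigma$, Corollary 1 with $s=1$ gives (3) with $\beta=0$ and $\lambda=ca(1-\rho)/\sigma$.

In both cases $\omega^2\le2(1-\rho)$. This follows from $|W|\le|x_j-x_k|$ in the log-concave case, and from $\omega^2=1/6$ and $\rho=0$ in the i.i.d. case. Theorem 3(b) and the condition on $N$ now give
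$$
\mathbb E\operatorname{Reg}\le\frac{C\sigma}a\sqrt{\frac{\log B}{(1-\rho)N}} .
$$
The smaller of the two bounds is at most $C\Delta_N/a$.

**Lower bound.** We use a Fano argument in the form described by Gerchinovitz et al. (2020). A known strictly increasing link can be inverted, so we may take $f$ to be the identity.

Split the domains into $m$ blocks of size $B$. Choose an index $I_b$ uniformly and independently from each block $b$, and let $A$ be the set of chosen indices. Put
$$
\theta=\frac{\Delta_N}3\Big(\mathbf 1_A-\frac1B\mathbf 1\Big).
$$
This vector has mean zero and $\operatorname{Var}T\le(1-\rho)m\Delta_N^2/9\le1$, so $\theta\in\Theta$. For any rule,
$$
\operatorname{Reg}=\frac{\Delta_N}3\Big(1-\sum_b\hat w_{I_b}\Big).
$$

Changing a single $I_b$ changes the law of the data by a Kullback–Leibler divergence of
$$
\frac N{2\sigma^2}\cdot\frac{\Delta_N^2}9\cdot2(1-\rho)\le\frac{\log B}9 .
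$$
This bounds the mutual information between $I_b$ and the data, conditional on the other indices. The indices are independent, so it also bounds the unconditional mutual information.

Let $p_b$ be the mean of $m\hat w_{I_b}\in[0,1]$, and let $p_b^0$ be its mean when $I_b$ is replaced by an independent copy. By data processing, the binary divergence satisfies $\operatorname{kl}(p_b\,\|\,p_b^0)\le(\log B)/9$. The average of the $p_b^0$ is $1/B$, and the average of the $p_b$ is $\bar p=\mathbb E\sum_b\hat w_{I_b}$. By joint convexity,
$$
\operatorname{kl}(\bar p\,\|\,1/B)\le\frac{\log B}9 .
$$
On the other hand, $\operatorname{kl}(3/4\,\|\,1/B)>(\log B)/9$ for every integer $B\ge2$. For $B=2$ the left side exceeds $0.13$, and for $B\ge3$ it is at least $\frac34\log B-0.57$. Since $\operatorname{kl}(p\,\|\,1/B)$ increases for $p\ge1/B$, we conclude that $\bar p\le3/4$. The regret averaged over $A$ is therefore at least $\Delta_N/12$. ∎
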